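# Variation-resistant Q-learning with Arbitrary Memory: Exact Convergence Thresholds and Control of Estimation Bias

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Variation-resistant Q-learning, Asynchronous Stochastic Approximation, Convergence, Estimation Bias.

**Abstract:** Variation-resistant Q-learning shifts the next-state value in its target by $\lambda$ times the mean absolute deviation of stored past estimates. Its convergence theorem covers a memory of fixed capacity. We allow any memory, including one that never discards a value. First, we define a gain $G(\lambda)$ from the step sizes and capacities, and prove convergence with probability one when $\gamma G(\lambda)<1$, where $\gamma$ is the discount factor. Second, for every deterministic schedule with $\gamma G(\lambda)>1$, we construct a problem and a learning policy for which convergence fails. Third, we evaluate the criterion for polynomial step sizes and find that negative parameters can fail strictly earlier than positive ones. Finally, for fixed capacity, we determine the exact leading effect of $\lambda$ on the estimates.

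## 1 INTRODUCTION

Q-learning (Watkins and Dayan, 1992) estimates optimal action values from samples, and the maximum in its target tends to push the estimates upward (Van Hasselt, 2010). Variation-resistant Q-learning (Pentaliotis and Wiering, 2021) adjusts this bias with a term proportional to the spread of the last $n$ estimates. The main theorem of that paper states that the algorithm converges for every fixed $n$ and every coefficient $\lambda$. Its proof takes the boundedness of the iterates for granted, and it does not extend to a growing memory. The paper also asks for a proof that $\lambda$ controls the bias.

The theory of asynchronous stochastic approximation (Tsitsiklis, 1994) allows outdated values and unbounded delays for maximum-norm contractions. Here a direct maximum-norm estimate requires $\gamma(1+|\lambda|)<1$. We show that this covers at most half of the valid range of $\lambda$, whatever the memory.

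Generalized Q-learning (Lan et al., 2020) converges when the next-state value is a suitable nonexpansive function of a fixed number of past tables. The variation-resistant target lies outside this class, because it can jump when the greedy action changes.

Variance-penalized Q-learning (Panda et al., 2026) can compute its penalty from the whole history of the iterates. However, the penalty is clipped, and the stated limit is the fixed point of a penalized operator rather than the optimal action-value function.

For ordinary Q-learning, Zhang and Xie (2026) characterize the bias under constant step sizes. Wang (2026) couples two recursions on the same data to find the almost sure displacement caused by maximization. We use a coupling of the same kind, but neither work treats a target with memory.

**Contributions.** For every deterministic schedule of step sizes and memory capacities, we determine the set of $\lambda$ for which convergence is guaranteed, apart from its two endpoints. The sufficient condition also holds for adaptive schedules and rewards of finite variance, and it contains the theorem of Pentaliotis and Wiering as a special case. We also answer their question on bias asymptotically, for polynomial step sizes, a stationary learning policy and unique optimal actions.

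**Paper Outline.** Section 2 fixes the setting. Section 3 explains the criterion, and section 4 applies it to particular schedules. Section 5 concludes. The formal statements and all proofs are in the appendix.

## 2 THEORETICAL BACKGROUND

### 2.1 Finite Markov Decision Processes

We consider a Markov decision process (MDP) with finitely many states and actions, rewards of finite variance, and discount factor $\gamma\in(0,1)$. Its optimal action-value function is $q_*$, and $v_*(s)=\max_a q_*(s,a)$. We write $i=(s,a)$ for a state-action pair and $\|\cdot\|$ for the maximum norm.

At time $t$ the agent updates the pair $I_t=(S_t,A_t)$. Given the history $\mathcal F_t$, the outcome $(R_{t+1},S_{t+1})$ has the law that the MDP assigns to $I_t$. The history determines $I_t$, the current step size, the contents of the memories, and a greedy action $A_t^*(s)\in\arg\max_aQ_t(s,a)$ in each state.

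### 2.2 Variation-resistant Q-learning

Each pair has a *schedule* $(\alpha_k,n_k)_{k\ge1}$. Its $k$-th update uses the step size $\alpha_k$, and afterwards its memory holds the results of its last $n_k$ updates. Every schedule is assumed to satisfy

$$\alpha_k\in[0,1],\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty,\qquad 1\le n_k\le k. \tag{1}$$

The original algorithm has $n_k=\min(k,n)$. For a sequence $x$, let

$$m_k(x)=\frac1{n_k}\sum_{j=k-n_k+1}^{k}|x_j-\bar x|,\qquad \bar x=\frac1{n_k}\sum_{j=k-n_k+1}^{k}x_j .$$

If pair $i$ has been updated $k$ times before time $t$, then $\sigma_t(i)$ is $m_k$ of its successive estimates. It is zero if $k=0$. The algorithm moves $Q_t(I_t)$, with the current step size, toward the target

$$R_{t+1}+\gamma\big[Q_t+\lambda\sigma_t\big]\big(S_{t+1},A_t^*(S_{t+1})\big). \tag{2}$$

For $\lambda=0$ this is Q-learning.

## 3 CONVERGENCE WITH ARBITRARY MEMORY

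### 3.1 The Gain of a Schedule

A *unit path* of length $k$ is a sequence $x_0,\dots,x_k$ with

$$x_0\in[0,1],\qquad x_j=(1-\alpha_j)x_{j-1}+\alpha_jy_j,\qquad y_j\in[0,1].$$

It describes an estimate whose targets stay in $[0,1]$. With maxima taken over unit paths of length $k$, we define the *spread* $D$ and the *gain* $G$ of the schedule by

$$D=\limsup_{k\to\infty}\max_x m_k(x),\qquad
G(\lambda)=\begin{cases}\displaystyle\limsup_{k\to\infty}\max_x\,[x_k+\lambda m_k(x)],&\lambda\ge0,\\[2mm] 1+|\lambda|D,&\lambda<0.\end{cases} \tag{3}$$

Neither depends on the MDP. We always have $D\le1/2$ and $1\le G(\lambda)\le1+|\lambda|D$.

### 3.2 The Convergence Thresholds

Theorem 1 shows that $Q_t\to q_*$ with probability one if $\gamma G(\lambda)<1$ for the schedule of every pair. In particular,

$$|\lambda|<2(1-\gamma)/\gamma \tag{4}$$

suffices for all schedules. Theorem 2 is the converse: every deterministic schedule with $\gamma G(\lambda)>1$ fails on some MDP under some policy that updates every pair infinitely often.

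Fix a deterministic schedule, and call $\lambda$ *safe* if no such failure is possible. If $D=0$, every $\lambda$ is safe. Suppose that $D>0$. On $[0,\infty)$ the function $G$ is convex and continuous, with $G(0)=1$ and $G(\lambda)\ge\lambda D$. Hence $\gamma G(\lambda_+)=1$ has exactly one positive solution $\lambda_+$. Put

$$\lambda_-=\frac{1-\gamma}{\gamma D}\le\lambda_+ .$$

**Every $\lambda$ in $(-\lambda_-,\lambda_+)$ is safe, and no $\lambda$ outside $[-\lambda_-,\lambda_+]$ is safe.**

### 3.3 Discussion

The term $\lambda\sigma_t$ has a fixed sign, so a persistent error can lie on only one side of $q_*$. This is why unit paths take values in $[0,1]$ and not in $[-1,1]$.

The two signs differ because of the greedy choice. For $\lambda>0$, the error in the target is bounded by the error and the deviation of a single action. For $\lambda<0$, an underestimated optimal action can make a suboptimal action greedy. The target can then combine the error of the first action with the deviation of the second.

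The converse is in the spirit of Chazan and Miranker (1969), who showed that their condition for linear asynchronous iterations is necessary by designing a bad update order. Our construction also borrows the ring oscillator from digital circuits. It uses a specially designed policy, so a particular task with an ε-greedy policy may tolerate a larger range of $\lambda$.

## 4 SCHEDULES AND RESULTS

### 4.1 Fixed Memory

A bounded capacity gives $D=0$ (theorem 3), so every $\lambda$ is safe. This recovers the original theorem, including the boundedness of the iterates.

Theorem 4 strengthens its conclusion. Let $\alpha_k=k^{-\omega}$ with $1/2<\omega<1$, and assume a stationary learning policy and unique optimal actions. If $Q^\lambda_t$ and the Q-learning iterates $Q^0_t$ use the same experience, then with probability one

$$Q_t^\lambda-Q_t^0=(\lambda b+o(1))\,t^{-\omega}$$

for an explicit deterministic vector $b\ge0$. Thus $\lambda$ sets the direction and the size of the shift. However, the shift vanishes at the usual fluctuation scale $t^{-\omega/2}$. A constant $\lambda$ can act at that scale only if the capacity grows.

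### 4.2 Growing Memory

Keep $\alpha_k=k^{-\omega}$, and let $n_k\alpha_k\to\tau\in(0,\infty)$. Theorem 3 gives

$$D=\max_{0<p<1}2p\left[1-\frac1\tau\log\Big(1+\frac{e^{p\tau}-1}{p}\Big)\right],\qquad \lambda_+\ge\lambda_-+2e^{-\tau}. \tag{5}$$

As $\gamma\to1$, the safe negative range shrinks to zero, while all of $[0,2e^{-\tau}]$ stays safe. For example, $\tau=1$ gives $D\approx0.169$. With $\gamma=0.95$, the value $\lambda=1$ is then safe and $\lambda=-1/3$ is not.

### 4.3 Long and Unlimited Memory

For the same step sizes, let $n_k\alpha_k\to\infty$, as happens when nothing is discarded. Then $\lambda_-=\lambda_+=2(1-\gamma)/\gamma$, so the constant in (4) is optimal. At $\gamma=0.95$ the threshold is $2/19$, although every $\lambda$ is safe for each fixed capacity.

## 5 CONCLUSION

The quantity $\gamma G(\lambda)$ separates guaranteed convergence from possible failure, schedule by schedule. A fixed memory always converges and, in the setting of section 4.1, shifts the estimates at the order of the step size. A growing memory can impose finite thresholds, and these can depend on the sign of $\lambda$.

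**Future Work.** We have not settled the boundary case $\gamma G(\lambda)=1$. The thresholds for restricted classes of policies, and the limiting bias under growing memory, also remain open.

## APPENDIX

Throughout, $\varsigma=1$ if $\lambda\ge0$, and $\varsigma=-1$ otherwise.

**Definition 1.** *A run is admissible if, with probability one, every pair is updated infinitely often and its schedule satisfies (1). The schedules may depend on the pair and on the history.*

**Lemma 1.** *The map $m_k$ is a seminorm that vanishes on constants. It is at most half the range of the entries in its window, and at most twice their mean absolute value. If $e_j\to0$, then $n_k^{-1}\sum_{j=k-n_k+1}^k|e_j|\to0$.*

*Proof.* The mean absolute deviation is at most the standard deviation, which is at most half the range. The other properties of $m_k$ follow from the triangle inequality. The sequence $\bar e_j=\sup_{l\ge j}|e_l|$ decreases to zero, so the last average is at most $k^{-1}\sum_{j\le k}\bar e_j\to0$. □

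**Lemma 2.** *Let $\beta_t\in[0,1]$ with $\sum_t\beta_t=\infty$, and let $K_t>0$ be nondecreasing. Suppose that $\sum_t\beta_tw_t/K_t$ converges and that $E_{t+1}=(1-\beta_t)E_t+\beta_tw_t$ for all large $t$. Then $E_t/K_t\to0$.*

*Proof.* For a large fixed $t_1$ and $T\to\infty$,

$$\frac{E_T}{K_T}=o(1)+\sum_{t=t_1}^{T-1}c_{t,T}\frac{\beta_tw_t}{K_t},\qquad c_{t,T}=\frac{K_t}{K_T}\prod_{t<u<T}(1-\beta_u).$$

The weights lie in $[0,1]$ and are nondecreasing in $t$. By summation by parts, the sum has absolute value at most $\sup_{t_1\le t<T}|\sum_{u=t}^{T-1}\beta_uw_u/K_u|$. This tends to zero as $t_1\to\infty$, uniformly in $T$. □

**Lemma 3.** *Fix a schedule and numbers $y_-<y_+$, $K$, $k_0$ and $\varepsilon>0$. The following holds for all large $k$ and every unit path $x$ of length $k$. Put $r_j=y_-+(y_+-y_-)x_j$. Let $v_0,\dots,v_k\in[-K,K]$ satisfy $v_j=(1-\alpha_j)v_{j-1}+\alpha_jY_j$ for $k_0<j\le k$, where $|Y_j|\le K$ and*

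$$Y_j\le y_-\ \text{ if } v_{j-1}\ge r_{j-1},\qquad Y_j\ge y_+\ \text{ otherwise.}$$

*Then $|v_k-r_k|\le\varepsilon$ and $|m_k(v)-(y_+-y_-)m_k(x)|\le\varepsilon$.*

*Proof.* Let $e_j=v_j-r_j$ and $K'=K+|y_-|+|y_+|$. The targets of $r$ lie in $[y_-,y_+]$. So for $j>k_0$, $e_j$ is the sum of $(1-\alpha_j)e_{j-1}$ and a term of opposite sign and of size at most $\alpha_jK'$. Hence $|e_j|\le\eta_j$, where $\eta_j=K'$ for $j\le k_0$ and

$$\eta_j=\max\{(1-\alpha_j)\eta_{j-1},\ \alpha_jK'\}\qquad(j>k_0).$$

This sequence does not depend on $k$ or $x$. It tends to zero because $\alpha_j\to0$ and $\sum_j\alpha_j=\infty$. Now apply lemma 1. □

**Theorem 1.** *Consider an admissible run, and let $G$ be the largest of the gains $G(\lambda)$ of the realized schedules. Then $Q_t\to q_*$ almost surely on the event $\{\gamma G<1\}$.*

*Proof.* Adapting the rescaling idea of Tsitsiklis (1994), we measure errors against their running maximum. Put

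$$X_t=\varsigma(Q_t-q_*),\qquad K_t=1+\max_{t'\le t}\|X_{t'}\|,$$

$$u_t(s)=\varsigma\big(\max_aQ_t(s,a)-v_*(s)\big)+|\lambda|\sigma_t(s,A_t^*(s)).$$

Lemma 1 gives $|u_t(s)|\le(1+|\lambda|)K_t$. The first term of $u_t(s)$ lies between $\min_aX_t(s,a)$ and $\max_aX_t(s,a)$. For $\lambda\ge0$ it is also at most $X_t(s,A_t^*(s))$. Therefore

$$\min_iX_t(i)\le u_t(s)\le\begin{cases}\max_i\,[X_t(i)+\lambda\sigma_t(i)],&\lambda\ge0,\\ \max_iX_t(i)+|\lambda|\max_i\sigma_t(i),&\lambda<0.\end{cases} \tag{6}$$

Let $\beta_t(i)$ be the step size applied to $i$ at time $t$, which is zero unless $i=I_t$. The Bellman equation gives

$$X_{t+1}(i)=(1-\beta_t(i))X_t(i)+\beta_t(i)(Y_t+w_t),\qquad Y_t=\gamma\,\mathbb E[u_t(S_{t+1})\mid\mathcal F_t],$$

where $\mathbb E[w_t\mid\mathcal F_t]=0$ and $\mathbb E[w_t^2\mid\mathcal F_t]\le CK_t^2$ for a constant $C$. The martingale $\sum_t\beta_t(i)w_t/K_t$ has almost surely summable conditional variances, so it converges almost surely. Fix a sample path on which these series converge, the conditions of definition 1 hold, and $\gamma G<1$.

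Let $M_\pm=\limsup_t\max(\pm Y_t,0)/K_t$. Both are finite. Fix $\varepsilon>0$, put $b_\pm=M_\pm+\varepsilon$, and choose $t_0$ such that

$$-b_-K_t\le Y_t\le b_+K_t\qquad(t\ge t_0).$$

Define $Z_t=0$ for $t\le t_0$, and $Z_{t+1}(i)=(1-\beta_t(i))Z_t(i)+\beta_t(i)Y_t$ for $t\ge t_0$. Lemma 2 gives $(X_t-Z_t)/K_t\to0$.

Fix $t$ and a pair $i$ with $k$ updates before $t$. Take the initial value of $Z(i)$ and its values after these updates, and apply the map

$$z\mapsto\frac{z+b_-K_t}{(b_-+b_+)K_t}.$$

Since $K$ is nondecreasing, the result is a unit path $x$ of length $k$. As $t\to\infty$, we have $k\to\infty$ and

$$\frac{X_t(i)}{K_t}=-b_-+(b_-+b_+)x_k+o(1),\qquad \frac{\sigma_t(i)}{K_t}=(b_-+b_+)m_k(x)+o(1). \tag{7}$$

The second relation follows from lemma 1. Indeed, an entry stored at time $t'\le t$ has normalized error at most $|X_{t'}(i)-Z_{t'}(i)|/K_{t'}$, and these bounds form a fixed sequence tending to zero.

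Combining (3), (6) and (7) gives

$$M_-\le\gamma b_-,\qquad M_+\le\gamma G\,(b_-+b_+).$$

Letting $\varepsilon\to0$ gives first $M_-=0$ and then $M_+=0$. Now (7), with $b_\pm=\varepsilon$ arbitrary, shows that $\|X_t\|/K_t\to0$. In particular $\|X_t\|\le K_t/2$ from some time $t_1$ on, so $K_t\le\max\{K_{t_1},1+K_t/2\}$. Hence $K_t$ is bounded and $X_t\to0$. □

**Theorem 2.** *Let a deterministic schedule satisfy $\gamma G(\lambda)>1$. There is a finite MDP with deterministic rewards and transitions, in which every state can be reached from every other, with the following property. For some initial table and some admissible run in which all pairs use this schedule and start with empty memories,*

$$\liminf_{t\to\infty}\|Q_t-q_*\|>0 .$$

*This holds for every rule for breaking ties.*

*Proof.* Until step 6 we update the pairs in any order we wish. Call $\varsigma Q(i)$ the *value* of pair $i$, and $\varsigma Q(i)+|\lambda|\sigma(i)$ its *output*. The output of a state is that of its greedy action. This action has the largest value if $\lambda>0$ and the smallest if $\lambda<0$. By (2), the value of a pair with reward $r$ and successor $s'$ has the target

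$$\varsigma r+\gamma\cdot\mathrm{output}(s').$$

Suppose that we repeatedly update one pair whose successor is a different state. Its target is then constant, and by lemma 1 both its value and its output tend to that target. To *settle* the pair is to update it, at least once, until both are as close to the target as required.

*Step 1: constants.* Write $G=G(\lambda)$. For $k$ in an infinite set, choose unit paths $x^{(k)}$ of length $k$ such that

$$x^{(k)}_k\to\xi,\qquad m_k(x^{(k)})\to d,$$

where $\xi+\lambda d=G$ if $\lambda>0$, and $d=D$ if $\lambda<0$. Choose $\theta>0$ with $\gamma(G+\theta)>1+\theta$. Let $g=0$ if $\lambda>0$, and $g=1-\xi$ if $\lambda<0$. Put

$$z=g+\theta+\xi,\qquad h_1=z+|\lambda|d=G+\theta .$$

Then $0<z\le1+\theta<\gamma h_1$. Define $h_0$, $c\ge0$ and $z'$ as follows.

- If $\lambda>0$, choose $h_0$ with $z<h_0<\min\{z/\gamma,\gamma h_1\}$. Put $c=\gamma h_1-h_0$ and $z'=\gamma h_0-c<z$.
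- If $\lambda<0$, put $h_0=c=0$ and $z'=\gamma h_1>z$.

In both cases the greedy rule prefers the value $h_0$ to $z$, and $z$ to $z'$. Fix $\delta\in(0,\theta)$ with

$$2\delta<\min\{|h_0-z|,\ |z'-z|,\ h_1-h_0\},\qquad \gamma(h_1-\delta)>1+\theta .$$

*Step 2: a ring whose output can be switched.* Take states $1,\dots,N$, called *gates*, where the odd number $N\ge3$ is fixed in step 5. Gate $j$ has two actions. Its *mask* has reward $-c$ and leads to gate $j+1$, cyclically. Its *store* has reward $-g$, and its successor is specified in step 4.

A store is *loaded* if its value is within $\delta$ of $z$ and its output is within $\delta$ of $h_1$. A mask is *on* if its value and its output are within $\delta$ of $h_0$. It is *off* if its value is within $\delta$ of $z'$.

Assume that all stores are loaded. A gate whose mask is on has output within $\delta$ of $h_0$, which we call *low*. A gate whose mask is off has output within $\delta$ of $h_1$, which we call *high*. A mask whose successor has output $y$ has the target $\gamma y-c$. This map sends $(h_0,h_1)$ to $(z',h_0)$ if $\lambda>0$ and to $(h_0,z')$ if $\lambda<0$, and it reduces an error of $\delta$ to $\gamma\delta$. So if the next gate is high or low, settling a mask gives its gate the opposite level when $\lambda>0$, and the same level when $\lambda<0$.

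Call the ring *ready* if all stores are loaded and the masks of gates $1$ and $N$ are each on or off, with one on and one off when $\lambda<0$. A *flip* is the following operation.

- If $\lambda>0$, settle masks $N,N-1,\dots,1$ in this order. Since $N$ is odd, gate 1 changes level.
- If $\lambda<0$, settle masks $N-1,\dots,2$, then $N$, then $1$. Gates 1 and $N$ exchange levels.

A flip keeps the ring ready, updates every mask, and updates no store. It can therefore be repeated indefinitely.

*Step 3: widening the range.* Let $s_0$ be gate 1. Attach states $s_1,\dots,s_L$, where $s_j$ has one action, with reward zero, leading to $s_{j-1}$. We call the ring together with this chain a *bank*, and $s_L$ its *exit*.

Chain pairs are updated only between flips, when $s_0$ is high or low. Every value is a convex combination of its initial value and its targets, and values bounded by $K$ give outputs bounded by $(1+|\lambda|)K$. By induction along the chain, all values and outputs have bounds that do not depend on the number of updates. This supplies the constant $K$ whenever we use lemma 3.

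We claim that for a suitable $L$, independent of $N$, the following holds.

(∗) *Whenever the ring is ready, finitely many flips and chain updates make the output of the exit at most $\theta/\gamma$, or at least $(1+\theta)/\gamma$, whichever we choose.*

For $\lambda<0$, take $L=0$ and use the choice of $\delta$. For $\lambda>0$, put

$$J_j=\big[\gamma^j(h_0+\delta),\ \gamma^j(h_0+\delta)+(\gamma G)^j(h_1-h_0-2\delta)\big].$$

We show by induction that, for any $[p,p']$ in the interior of $J_j$, the output of $s_j$ can be made at most $p$ or at least $p'$ on demand, using only flips and updates of $s_1,\dots,s_j$. For $j=0$ this is step 2.

For $j\ge1$, take $[p,p']$ in the interior of $J_{j-1}$. Before each update of $s_j$, the induction hypothesis lets us make its target at most $\gamma p$ or at least $\gamma p'$. Apply lemma 3, with $k_0$ the current update count, to the zero path or to $x^{(k)}$ with $k$ large. This brings the output of $s_j$ arbitrarily close to $\gamma p$ or to $\gamma p+\gamma G(p'-p)$. These numbers tend to the endpoints of $J_j$ as $[p,p']$ increases to $J_{j-1}$, which completes the induction.

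Since $\gamma<1<\gamma G$, the interior of $J_L$ contains $[\theta/\gamma,(1+\theta)/\gamma]$ for large $L$. This proves (∗).

*Step 4: two banks that reload each other.* Take two banks, and let every store of each bank lead to the exit of the other. Suppose that one ring is ready. By (∗), before each update of a store in the other bank, we can make its target at most $g+\theta$ or at least $g+\theta+1$.

Lemma 3, applied to $x^{(k)}$ with $k$ large, brings the value of this store arbitrarily close to $z$ and its deviation arbitrarily close to $d$. The store is then loaded. We treat all $N$ stores in turn, updating each at least once, and call this a *round*.

A round does not touch the masks of the receiving bank, so that ring is ready afterwards if its masks met the requirements of step 2 beforehand. We can therefore alternate the two banks forever. We include in each round at least one flip and one update of each chain pair of the supplying bank. Then every pair is updated infinitely often, and at every moment one bank has all its stores loaded.

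*Step 5: starting from empty memories.* Fix $k$ so large that a store following the path $g+\theta+x^{(k)}$ exactly would be loaded with errors below $\delta/2$. Let $y_1,\dots,y_k$ be the targets of $x^{(k)}$, and choose an odd $N\ge k+2$.

In the second bank, give every store the initial value $g+\theta+x_0^{(k)}$, and give masks 1 and $N$ the values $h_0$ and $z'$. In the first bank, give mask $N$ the value $z'$, and suppose for the moment that all its masks are greedy. Perform the following stages.

- In stage $j=1,\dots,k$, settle masks $j-1,\dots,1$ of the first bank, and then its chain pairs in the order $s_1,\dots,s_L$. Then update every store of the second bank once.
- In stage $k+1$, settle masks $k,\dots,1$ of the first bank.

In stage $j$, mask $j$ has not yet been updated, so its output is its initial value. Up to an arbitrarily small error, the quantity passed along is an affine function of this value with positive slope. We can thus choose the initial values of masks $1,\dots,k+1$ so that, up to such errors, the stores receive the target $g+\theta+y_j$ in stage $j\le k$, and mask 1 settles at $h_0$ in stage $k+1$.

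With sufficiently accurate settling, the second ring is now ready. In the first ring, mask 1 is on and mask $N$ is off. The stores of the first bank were not updated in this finite phase. We give them initial values so far on the non-greedy side that the masks were indeed greedy throughout. All remaining initial values are zero. Step 4 can now begin, with the second bank supplying the first.

*Step 6: a single trajectory.* The initial phase is finite. Afterwards the targets of the masks are bounded, and by step 3 so are those of the chain pairs and the stores. Hence all values are bounded for all time by some $K\ge1$.

For every ordered pair of states, add a *jump* action from the first to the second, with reward and initial $Q$-value $-(3+|\lambda|)K$. Duplicating jumps gives all states the same number of actions. As long as no jump is greedy, the target (2) of a jump is at most $-2K$. By induction no jump is ever greedy, so updating a jump changes the output of no state.

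The agent uses jumps to reach the next pair in the order constructed above, and tries every jump between rounds. This is an admissible run along one trajectory. Ties can affect only the targets of jumps.

All rewards are nonpositive and every state has an action with reward zero. Hence $v_*=0$, and $\varsigma q_*=g$ at every store. A loaded store has value at least $z-\delta\ge g+\theta-\delta$. Thus $\|Q_t-q_*\|\ge\theta-\delta>0$ at all times after the initial phase. □

**Theorem 3.** *If $\sum_{j=k-n_k+1}^k\alpha_j\to0$, and in particular if $n_k$ is bounded, then $D=0$. Now let $\alpha_k=k^{-\omega}$ with $1/2<\omega<1$, and suppose that $n_k\alpha_k\to\tau$.*

1. *If $\tau=0$, then $D=0$.*
2. *If $0<\tau<\infty$, then $D>0$ and (5) holds.*
3. *If $\tau=\infty$, then $G(\lambda)=1+|\lambda|/2$ for all $\lambda$.*

*Proof.* A unit path has $|x_j-x_{j-1}|\le\alpha_j$, which gives the first claim. If $\tau<\infty$, then $n_k=o(k)$, so $\alpha_j/\alpha_k\to1$ uniformly over the window. Case 1 follows.

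In case 3, keep the path at zero until the middle of the window, and then use the target 1. After $r$ further steps, $1-x_j\le e^{-r\alpha_k}$. Hence $x_k\to1$ and $m_k(x)\to1/2$, which attains the upper bounds of section 3.1.

In case 2, we first pass to continuous time. Let $\mathcal X$ be the set of solutions of $x'=y-x$ on $[0,\tau]$, with $x(0)\in[0,1]$ and measurable $y$ taking values in $[0,1]$. On the window, unit paths are exactly the samples of solutions of this equation at spacings $-\log(1-\alpha_j)$. These spacings are asymptotically equal, their sum tends to $\tau$, and the solutions are 1-Lipschitz. Therefore

$$D=\sup_{x\in\mathcal X}\frac1\tau\int_0^\tau|x-\bar x|\,dt,\qquad \bar x=\frac1\tau\int_0^\tau x\,dt .$$

It suffices to consider nondecreasing $x$. Replacing $x$ by $1-x$ if necessary, assume that a minimum of $x$ precedes a maximum. Let $x^\uparrow$ be the increasing rearrangement of $x$, and suppose that $v_1=x^\uparrow(t_1)<v_2=x^\uparrow(t_2)$. The path $x$ crosses $(v_1,v_2)$ upward, and it spends time at most $t_2-t_1$ in that interval. Since $(1-x(t))e^t$ is nondecreasing,

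$$1-v_2\ge(1-v_1)e^{-(t_2-t_1)}.$$

So $x^\uparrow$ is Lipschitz with $0\le(x^\uparrow)'\le1-x^\uparrow$ almost everywhere. It belongs to $\mathcal X$ and has the same mean absolute deviation as $x$.

Put $f_p(t)=\mathbf 1\{t>(1-p)\tau\}-p$. For every $x$ we have $\sup_p2\int f_px\le\int|x-\bar x|$, with equality if $x$ is nondecreasing. Thus $D=\sup_p\sup_{x\in\mathcal X}(2/\tau)\int f_px$. With $F(s)=\int_s^\tau e^{-t}f_p(t)\,dt$, solving the differential equation gives

$$\int_0^\tau f_px\,dt=x(0)F(0)+\int_0^\tau e^sF(s)y(s)\,ds .$$

The function $F$ is negative at 0, increasing on $[0,(1-p)\tau]$, and positive on $[(1-p)\tau,\tau)$. Its only zero in $(0,\tau)$ is

$$s_p=\tau-\log\big(1+(e^{p\tau}-1)/p\big).$$

The best choice is therefore $x(0)=0$ and $y=\mathbf 1\{t>s_p\}$. Then $x=1-e^{s_p-t}$ for $t>s_p$, and

$$\int_0^\tau f_px\,dt=\int_{s_p}^\tau f_p\,dt-e^{s_p}F(s_p)=ps_p>0 .$$

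This tends to zero as $p\to0$ or $p\to1$, so the supremum is attained. The formula for $D$ follows.

Finally, every unit path satisfies $1-x_j\le(e^\tau+o(1))(1-x_k)$, uniformly over the window. Lemma 1 gives $m_k(x)\le(e^\tau/2+o(1))(1-x_k)$, so $G(2e^{-\tau})=1$. Hence $G(2e^{-\tau}+\lambda_-)\le1+\lambda_-D=1/\gamma$, which is the inequality in (5). □

**Theorem 4.** *Let $\alpha_k=k^{-\omega}$ with $1/2<\omega<1$, and let $n_k=\min(k,n)$ with $n\ge2$. Assume the following.*

1. *The reward set is finite, and each state $s$ has a unique optimal action $\pi_*(s)$.*
2. *The experience comes from a stationary policy under which $(I_t)$ is irreducible on all pairs, with stationary law $\mu$.*

*Let $P$ be the transition matrix on pairs when the next action is chosen by $\pi_*$. Call $\zeta_t=R_{t+1}+\gamma v_*(S_{t+1})-q_*(I_t)$ the noise. Let $H_t(j)$ be the mean absolute deviation of the $n$ partial sums, starting with zero, of the noises at the last $n-1$ visits to $j$ before time $t$. With expectations taken in the two-sided stationary process, put*

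$$c(i)=\sum_jP(i,j)\,\mu(j)^{-\omega}\,\mathbb E[H_0(j)\mid I_0=i],\qquad b=\gamma(\mathrm{Id}-\gamma P)^{-1}c\ge0 .$$

*For every real $\lambda$, the runs with parameters $\lambda$ and $0$ on the same experience satisfy*

$$t^\omega(Q_t^\lambda-Q_t^0)\to\lambda b\qquad\text{almost surely.}$$

*If $n\ge3$, then $b(i)>0$ whenever $P$ leads from $i$, in one or more steps, to a pair whose noise is not identically zero.*

*Proof.* Both runs converge by theorems 1 and 3. So eventually both use the greedy action $\pi_*$, and the deviations $\sigma_t$ of the first run tend to zero. The $k$-th update of a pair, made at time $t$, therefore changes its estimate by $k^{-\omega}(\zeta_t+o(1))$. Pair $j$ has $(\mu(j)+o(1))t$ updates before time $t$. Since the noise is bounded,

$$t^\omega\sigma_t(j)=\mu(j)^{-\omega}H_t(j)+o(1).$$

Let $J_t=(S_{t+1},\pi_*(S_{t+1}))$ and $U_t=t^\omega(Q_t^\lambda-Q_t^0)-\lambda b$, and let $e_i$ be the coordinate vectors. Subtracting the two update rules and using $(1+1/t)^\omega=1+o(t^{-\omega})$ gives

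$$U_{t+1}=U_t+t^{-\omega}\big[B_tU_t+f_t+o(1)(1+\|U_t\|)\big], \tag{8}$$

where

$$B_t=\mu(I_t)^{-\omega}e_{I_t}(\gamma e_{J_t}-e_{I_t})^{\mathsf T},\qquad f_t=\lambda B_tb+\gamma\lambda\,\mu(I_t)^{-\omega}\mu(J_t)^{-\omega}H_t(J_t)\,e_{I_t}.$$

Put $M=\operatorname{diag}(\mu^{1-\omega})$. The stationary mean of $B_t$ is $\bar B=M(\gamma P-\mathrm{Id})$. Given $I_t$, the pair $J_t$ is independent of $H_t$. So the stationary mean of $f_t$ is $\lambda M[(\gamma P-\mathrm{Id})b+\gamma c]=0$.

We average by the Poisson equation method (Benveniste et al., 1990). Both $B_t$ and $f_t$ are functions of a finite Markov chain $\Xi_t$, which records $(I_t,R_{t+1},S_{t+1})$ and the previous $n-1$ noises of each pair. This chain has only one closed class. Indeed, from any of its states we can reach a fixed pair and then follow a fixed sequence of transitions that visits every pair $n$ times, and this always ends in the same state.

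Consequently, if $\Pi$ is the kernel of the chain, every function with stationary mean zero has the form $\phi-\Pi\phi$. Its value at $\Xi_t$ is a bounded martingale difference plus $\phi(\Xi_t)-\phi(\Xi_{t+1})$. Since $\omega>1/2$, the series

$$\sum_tt^{-\omega}(B_t-\bar B)\qquad\text{and}\qquad\sum_tt^{-\omega}f_t$$

converge almost surely.

Fix a small $T>0$, and divide time into consecutive blocks on which the sum of $t^{-\omega}$ tends to $T$. Let $U$ and $U'$ be the iterates at the starts of two consecutive late blocks. By (8) and Gronwall's inequality, $\|U_t-U\|\le CT(1+\|U\|)$ within the first block, with $C$ independent of $T$. Summing (8) over the block and using the two convergent series, we obtain

$$\|U'-(\mathrm{Id}+T\bar B)U\|\le(C'T^2+o(1))(1+\|U\|).$$

Moreover, $\|\mathrm{Id}+T\bar B\|\le1-\rho T$, where $\rho=(1-\gamma)\min_i\mu(i)^{1-\omega}$. So the upper limit of $\|U\|$ along the starts of blocks is at most $C'T/(\rho-C'T)$. Hence $\limsup_t\|U_t\|=O(T)$, and letting $T\to0$ gives $U_t\to0$.

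For the last claim, let $j$ be a pair whose noise is not identically zero, and let $i'$ be any pair. With positive probability, a visit to $j$ has nonzero noise and the trajectory then follows a shortest route to $i'$. This route passes through $j$ at most once. For $n\ge3$ the nonzero noise is therefore still recorded on arrival, so $\mathbb E[H_0(j)\mid I_0=i']>0$. Thus $c(i')>0$ whenever $P(i',j)>0$, and the claim follows from $b=\sum_{r\ge0}\gamma^{r+1}P^rc$. □
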